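# Distribution-Free Limits of Online Prediction with Random k-d Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The kd-switch predictor of Lhéritier and Cazals is universal, but its guarantee has no rate. We ask which rate it achieves on Lipschitz sources when the feature distribution is arbitrary. We prove that its worst-case redundancy exponent equals the worst-case exponent of a partial match query in its k-d tree. This exponent lies between $0.6180$ and $0.6311$ in the plane, where the minimax exponent is $1/2$. In dimension $d$ it equals $1-\frac{2}{3d}+O(d^{-2})$, so the predictor behaves as if the dimension were tripled. The natural candidate for its exact value is the classical partial match exponent $(\sqrt{9-8/d}-1)/2$ for independent coordinates. We show that this value is wrong for every $d\ge3$, by constructing a multiscale distribution on which both prediction and search are polynomially more costly.

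## 1 Introduction

**Rates for a universal predictor.** The kd-switch predictor [10] assigns probabilities to labels given features in $\mathbb R^d$. Each new point splits a leaf of a k-d tree along a random coordinate, and the cells serve as contexts for Context Tree Switching [15]. Lhéritier and Cazals prove that the normalized log loss converges to the conditional entropy. They leave open finite-length bounds and the question of how well the tree handles multiple scales.

The cuts pass through data points, so their geometry depends on the feature distribution at every scale. A quantitative version of their theorem should therefore be uniform over feature distributions. For Lipschitz conditional probabilities bounded away from 0 and 1, the benchmark is the minimax redundancy, which has exponent $d/(d+2)$ [17].

**Previous work.** Aggregated Mondrian forests attain minimax exponents using cuts that depend on the side lengths of the cells [14]. Trees with uniformly random directions are known to have elongated cells and suboptimal rates [1, 2, 9]. These analyses place the cuts independently of the data or assume a regular feature density.

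The tree of [10] is known in the analysis of algorithms as the *relaxed k-d tree* [6]. A *partial match query* visits the nodes whose cells meet an axis-parallel hyperplane. Its cost was analyzed by Flajolet and Puech [8] for standard k-d trees; see also [4]. In relaxed trees the expected cost of a random query has order $n^{\alpha_d}$ [6, 12], where
$$\alpha_d=\frac{\sqrt{9-8/d}-1}{2}.$$
Fixed queries in these and related trees are treated in [3, 5, 7]. These exponents are derived for uniform data, or equivalently for independent coordinates. We know of no earlier analysis of the worst case over distributions.

**Contributions.** We prove three results.

1. The worst-case exponents of prediction and of partial match are equal (Theorem 1).
2. Their common value is at least $\alpha_d$ and can exceed it only slightly (Theorem 2).
3. For $d\ge3$ it does exceed $\alpha_d$ (Theorem 3).

We do not find the exact value, and we do not decide whether it equals $\alpha_2$ in the plane. Proofs are in the appendix.

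## 2 Basic definitions and notations

Throughout, $d\ge2$ and logarithms are natural. Let $\mathcal M$ be the set of probability measures on $[0,1]^d$ with atomless marginals. Let $\mathcal F$ be the set of 1-Lipschitz functions $\eta:[0,1]^d\to[1/4,3/4]$. A source $(\mu,\eta)\in\mathcal M\times\mathcal F$ emits i.i.d. pairs $(Z_i,L_i)$, with $Z_i\sim\mu$ and $L_i\mid Z_i\sim\mathrm{Bernoulli}(\eta(Z_i))$.

**The tree.** The point $Z_i$ splits the leaf containing it into the parts $z[J]\le Z_i[J]$ and $z[J]>Z_i[J]$, where $J$ is uniform on $\{1,\dots,d\}$. We call $Z_i$ the *pivot* of that cell. Sums over cells range over the infinite tree unless stated otherwise. The points lying in a cell when it is created are *inherited*.

**The predictor.** Each cell $C$ assigns a probability $P_C$ to the labels of its points by mixing over sequences of two models. The first model is the Krichevsky–Trofimov (KT) estimator. The second uses KT on inherited points, and afterwards uses the prediction of the child containing the current point. The prior starts uniformly and changes model at the $m$-th point with probability $1/m$.

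The kd-switch distribution $P$ is that of the root. Our results also hold for the weighting variant of [10], which never changes model. The redundancy is
$$R_n(\mu,\eta)=\mathbb E[-\ln P(L^n\mid Z^n)]-nH(L\mid Z),\qquad R_n^*=\sup_{\mathcal M\times\mathcal F}R_n .$$

**Partial match.** Fix a hyperplane $\{z[1]=x\}$. A cell is *crossing* if it meets the hyperplane. Let $Q_n(\mu,x)$ be the expected number of crossing cells split by time $n$, and let $Q_n^*=\sup_{\mu,x}Q_n(\mu,x)$.

We write $a(C),b(C)$ for the masses of $C$ on the two sides of the hyperplane, and put $p=a/\mu(C)$ and $q=1-p$. Cuts along coordinate 1 are *vertical*. All other cuts are *horizontal*.

## 3 Prediction is as hard as partial match

Define
$$S(\alpha)=\sup_{\mu,x}\ \mathbb E\sum_{C\text{ crossing}}\mu(C)^\alpha,\qquad \alpha_d^*=\inf\{\alpha>0:S(\alpha)<\infty\}.$$

**Theorem 1.** *For every $d\ge2$,*
$$\limsup_{n\to\infty}\frac{\ln R_n^*}{\ln n}=\limsup_{n\to\infty}\frac{\ln Q_n^*}{\ln n}=\alpha_d^* .$$

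The proof uses three lemmas.

**Upper bounds.** A coordinate is an average of threshold functions. Hyperplanes therefore control the approximation error of every Lipschitz function.

**Lemma 1.** *There is a constant $c_d$ such that, for $1/2\le\alpha\le1$ and $n\ge2$,*
$$Q_n^*\le S(\alpha)\,n^\alpha,\qquad R_n^*\le c_d\,S(\alpha)\,n^\alpha(\ln n)^{1-\alpha}.$$

**Lower bounds.** The tree is invariant under increasing maps of each coordinate. We may thus open a gap at the hyperplane, which makes a threshold function Lipschitz. Put
$$\eta_0(z)=\min\{3/4,\max\{1/4,z[1]\}\},\qquad V_n(\mu,x)=\mathbb E\sum_{C\text{ split by time }n}p(C)q(C).$$
Clearly $V_n\le Q_n$.

**Lemma 2.** *For every $\mu\in\mathcal M$ and $x$, an increasing map of the first coordinate turns $\mu$ into some $\mu'\in\mathcal M$ with $R_n(\mu',\eta_0)\ge\frac12\,4^{-d}\,V_n(\mu,x)$ for all $n$.*

Cells lying almost entirely on one side contribute little to $V_n$. The next lemma shows that they do not determine the exponent.

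**Lemma 3.** *For each $\alpha>1-1/d$ there are $\theta>0$ and $c<\infty$ such that, for all $\mu$ and $x$,*
$$\mathbb E\sum_{C\text{ crossing}}\mu(C)^\alpha\le c\Big(1+\mathbb E\sum_{C:\ pq\ge\theta}\mu(C)^\alpha\Big).$$

**Remark 1.** The exponents are unchanged if $\mu$ must have a density, as in [10]. For fixed $n$, the quantities in our lower bounds depend only on the coordinate orders of the points and on their sides of the hyperplane. A small absolutely continuous perturbation within each side preserves these with probability arbitrarily close to one.

## 4 Distribution-free bounds on the exponent

The number $\alpha_d$ is the root in $(0,1)$ of
$$\frac{2}{2+\alpha}+(d-1)\frac{2}{1+\alpha}=d. \tag{1}$$
It satisfies $\alpha_d>1-1/d$. Let $\bar\alpha_d$ be the unique root in $(0,1)$ of
$$\frac{2}{2+\alpha}+(d-1)(2-\alpha)^{1-\alpha/2}=d. \tag{2}$$

**Theorem 2.** *We have $\alpha_d\le\alpha_d^*<\bar\alpha_d$. In particular, $R_n^*$ and $Q_n^*$ are $O(n^{\bar\alpha_d})$, and*
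$$\alpha_d^*=1-\frac{2}{3d}+O(d^{-2}).$$

| $d$ | minimax exponent | $\alpha_d$, rounded down | $\bar\alpha_d$, rounded up |
|---|---|---|---|
| 2 | 0.5000 | 0.6180 | 0.6311 |
| 3 | 0.6000 | 0.7583 | 0.7661 |
| 10 | 0.8333 | 0.9317 | 0.9328 |

To first order in $1/d$, the worst-case excess loss per sample decays with exponent $2/(3d)$, against the optimal $2/d$. Thus kd-switch needs roughly the cube of the optimal sample size, and no feature distribution forces a substantially higher power.

**The weight of a cell.** The proof uses
$$W(C)=\big(a(C)\,b(C)\big)^{\alpha/2}.$$
For uniform data, this is the fixed-query profile found by Curien and Joseph [5] for quadtrees and extended in [3, 7]. We observe that dependence between coordinates can barely increase it.

**Lemma 4.** *Let $0<\alpha<1$ and $\mu\in\mathcal M$. Let $C$ be a cell with $W(C)>0$ and children $C_1,C_2$. The expectation of $(W(C_1)+W(C_2))/W(C)$ equals $2/(2+\alpha)$ for a vertical cut. For a horizontal cut it is at most*
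$$\int_0^1\Big(u^{\frac{\alpha}{2-\alpha}}+(1-u)^{\frac{\alpha}{2-\alpha}}\Big)^{1-\alpha/2}du<(2-\alpha)^{1-\alpha/2},$$
*and it equals $2/(1+\alpha)$ if $Z[1]$ is independent of the other coordinates.*

## 5 A source harder than independent features

**Theorem 3.** *For every $d\ge3$ there are $\kappa>0$ and a single measure $\mu\in\mathcal M$ such that, for all large $n$,*
$$Q_n(\mu,\tfrac12)\ge n^{\alpha_d+\kappa}\qquad\text{and}\qquad R_n(\mu,\eta_0)\ge n^{\alpha_d+\kappa}.$$
*Hence $\alpha_d^*>\alpha_d$.*

In this section $\alpha=\alpha_d$, so independent coordinates conserve the expected total weight.

**Outline.** A horizontal cut gains weight when the lighter side of the hyperplane has extra mass near the ends of the cell, because that side is then divided more evenly. The lighter side is usually the one confined closer to the hyperplane. We therefore want points near the hyperplane to favor the ends of cells.

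The measure must be chosen before the cells are drawn. However, if two horizontal coordinates order the points differently, cells end at predetermined places with positive probability. We move mass toward these places at every scale.

**Construction.** Fix a small $\delta\in(0,1)$, an integer $K\ge1$ and a large integer $h$. Put
$$\varepsilon=h^{-4},\qquad M=\lceil e^{(K+4)h}\rceil .$$
Let $\xi$ have density $\phi(t)=\frac{\delta}{1+\delta}\min(e^{\delta t},e^{-t})$. For $k\in\mathbb Z$, define
$$w_k(\sigma)=\mathbb P(\lfloor\xi+\sigma\rfloor=k),\qquad F_k(u)=\frac{\int_0^u w_k(\varepsilon\ln(1/v))\,dv}{\int_0^1 w_k(\varepsilon\ln(1/v))\,dv}.$$

Draw $u_0$ uniformly from $(-1,1)$. For $i\ge1$, independently draw $m_i$ uniformly from $\{1,\dots,M\}$ and a copy $\xi_i$ of $\xi$. Set
$$k_i=\big\lfloor\xi_i+\varepsilon\ln(1/|u_{i-1}|)\big\rfloor,\qquad u_i=\operatorname{sign}(u_{i-1})\,F_{k_i}(|u_{i-1}|).$$
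The features are:

- $Z[1]=(1+u_0)/2$;
- $Z[2]$, the quantile of $(m_1,k_1,m_2,k_2,m_3,k_3,\dots)$ in lexicographic order;
- $Z[3]=\dots=Z[d]$, the quantile of $(m_1,-k_1,-m_2,k_2,m_3,-k_3,-m_4,\dots)$ in lexicographic order.

Here the quantile of a sequence is the probability that an independent copy precedes it. All marginals are uniform. We take the hyperplane $x=1/2$.

**Self-similarity.** A *block* of level $i$ is obtained by fixing $m_1,k_1,\dots,m_i,k_i$. Within it, $u_i$ is uniform on $(-1,1)$ and is an increasing odd function of $u_0$. Every block is therefore a copy of the whole space, up to monotone maps of the coordinates. A *cluster* of the block is obtained by also fixing $m_{i+1}$.

A cell is *ready* if, up to a null set, it lies in a block and has the form $\{-A<u_i<B\}\cap H$ there, where:

- $|\ln(A/B)|\le h$;
- $H$ is the intersection of an interval in each of the two horizontal orders;
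- $H$ contains at least $e^{Kh}$ whole clusters.

The root is ready.

**Lemma 5.** *One can choose $\delta,K,h$ and constants $\gamma>0$, $N<\infty$ with the following property. Every ready cell $C$ has a random family $\mathcal D(C)$ of disjoint ready descendants such that*
$$\mathbb E\Big[\sum_{C'\in\mathcal D(C)}W(C')\ \Big|\ C\Big]\ge(1+\gamma)\,W(C).$$
*Each member lies at most $N$ levels below $C$ and satisfies $e^{-N}\le\mu(C')/\mu(C)\le1/2$. Membership depends only on the pivots and directions between $C$ and $C'$ and on auxiliary randomness.*

Theorem 3 follows by iterating this lemma. The resulting $\kappa$ is very small, and we have not optimized it.

## 6 Outlook

The main open question is whether $\alpha_2^*=(\sqrt5-1)/2$. Our construction needs two horizontal orders, so it says nothing about the plane. A second question is the exact value of $\alpha_d^*$ for $d\ge3$. Finally, the upper bounds pass to the Bayesian mixtures of trees used in [10] by Jensen's inequality, but our lower bounds concern a single tree.

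## References

[1] S. Arlot and R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.

[2] J. Bettinger, F. Portier, and A. Saumard. Pointwise convergence of purely random partition estimators: from random trees to prototype rules. arXiv:2608.08360, 2026.

[3] N. Broutin, R. Neininger, and H. Sulzbach. A limit process for partial match queries in random quadtrees and 2-d trees. *Annals of Applied Probability*, 23, 2013.

[4] P. Chanzy, L. Devroye, and C. Zamora-Cura. Analysis of range search for random k-d trees. *Acta Informatica*, 37, 2001.

[5] N. Curien and A. Joseph. Partial match queries in two-dimensional quadtrees: a probabilistic approach. *Advances in Applied Probability*, 43, 2011.

[6] A. Duch, V. Estivill-Castro, and C. Martínez. Randomized K-dimensional binary search trees. In *ISAAC*, 1998.

[7] A. Duch, G. Lau, and C. Martínez. On the cost of fixed partial match queries in K-d trees. *Algorithmica*, 75, 2016.

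[8] P. Flajolet and C. Puech. Partial match retrieval of multidimensional data. *Journal of the ACM*, 33, 1986.

[9] J. Klusowski. Sharp analysis of a simple model for random forests. In *AISTATS*, 2021.

[10] A. Lhéritier and F. Cazals. Low-complexity nonparametric Bayesian online prediction with universal guarantees. In *NeurIPS*, 2019. arXiv:1901.07662.

[11] R. Lyons. A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes*, Springer, 1997.

[12] C. Martínez, A. Panholzer, and H. Prodinger. Partial match queries in relaxed multidimensional search trees. *Algorithmica*, 29, 2001.

[13] S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*. Second edition, Cambridge University Press, 2009.

[14] J. Mourtada, S. Gaïffas, and E. Scornet. AMF: Aggregated Mondrian forests for online learning. *Journal of the Royal Statistical Society B*, 83, 2021.

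[15] J. Veness, K. S. Ng, M. Hutter, and M. Bowling. Context tree switching. In *Data Compression Conference*, 2012.

[16] F. Willems, Y. Shtarkov, and T. Tjalkens. The context-tree weighting method: basic properties. *IEEE Transactions on Information Theory*, 41, 1995.

[17] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

## A Proofs

We use three elementary facts.

First, by the strong Markov property, the pivot of $C$ has law $\mu(\cdot\mid C)$ given the branch leading to $C$. Since the marginals are atomless, the children receive fractions $U$ and $1-U$ of its mass, with $U$ uniform and independent of the direction.

Second, given the pivots and directions along a branch, each cell $C$ on it waits a geometric time of mean $1/\mu(C)$ to be split. For $C$ at depth $t$, Markov's inequality and a union bound give
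$$1-\frac{t+1}{n\mu(C)}\le\mathbb P(C\text{ is split by time }n\mid\text{branch})\le n\mu(C). \tag{3}$$

Third, a cell inherits at most $d$ points almost surely. Each inherited point is the pivot of an ancestor, so it lies on one of the $d$ upper faces of the cell, and no two points share a coordinate value.

### Proof of Lemma 1

The bound on $Q_n^*$ follows from (3) and $\min(1,y)\le y^\alpha$.

For the redundancy, let $v(C)=\mu(C)\sum_j\operatorname{Var}(Z[j]\mid C)$. This quantity does not increase from parent to child, and $\mu(C)\operatorname{Var}(\eta\mid C)\le v(C)$.

Write $Z[1]=\int_0^1\mathbf 1\{Z[1]>x\}\,dx$, and let $p_x,q_x$ be the proportions of $C$ for the hyperplane at $x$. Minkowski's inequality, followed by Jensen's inequality with $2\alpha\ge1$, gives
$$\big(\mu(C)\operatorname{Var}(Z[1]\mid C)\big)^\alpha\le\Big(\int_0^1\sqrt{\mu(C)p_xq_x}\,dx\Big)^{2\alpha}\le\int_0^1\mu(C)^\alpha\,\mathbf 1\{C\text{ crosses }x\}\,dx .$$
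The other coordinates are symmetric, so $\mathbb E\sum_Cv(C)^\alpha\le dS(\alpha)$.

Assume $S(\alpha)<\infty$ and prune the tree at the first cells with $v(C)<\tau$. The expected number of internal nodes is at most $dS(\alpha)\tau^{-\alpha}$. Keeping only one constant model sequence gives
$$P_C\ge\frac1{2n}\,\mathrm{KT}_C,\qquad P_C\ge\frac{4^{-d}}{2n}\,P_{C_1}P_{C_2}.$$
For the second inequality, the inherited labels have KT probability at least $4^{-d}$, and the later predictions telescope to at least $P_{C_1}P_{C_2}$. Both inequalities also hold for cells not split by time $n$, with $P_C=\mathrm{KT}_C$.

On at most $n$ labels, KT is at least $1/(2\sqrt n)$ times any Bernoulli likelihood [16]. In each leaf $C$ of the pruning, compare it with the parameter $\mathbb E[\eta\mid C]$. The inherited labels cost $O(d)$ relative to the true law.

Whether $C$ is a leaf of the pruning is known when $C$ is created, and later observations are fresh. Since $\mathrm{kl}(y,y')\le\frac{16}3(y-y')^2$ on $[1/4,3/4]$, their expected cost is at most $\frac{16}{3}nv(C)$. Hence
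$$R_n=O(\ln n+n\tau)\,\big(1+dS(\alpha)\tau^{-\alpha}\big).$$
Take $\tau=(\ln n)/n$. ∎

### Proof of Lemma 2

Map the two sides of the hyperplane increasingly into $z[1]\le1/4$ and $z[1]\ge3/4$. Then $\operatorname{Var}(\eta_0\mid C)=pq/4$.

Draw all directions in advance, and condition on them and on $Z^{i-1}$. Let $C$ be a leaf after $i-1$ points. If $Z_i=z\in C$, the predicted probability of label 1 has the form $y+w\,\hat\eta_C(z)$. Here $\hat\eta_C$ is the prediction of $C$, while $y$ and $w\ge0$ come from its ancestors and do not depend on $z$.

The function $\hat\eta_C$ uses only the labels inherited by $C$. Flipping all of them replaces it by $1-\hat\eta_C$. Some labeling therefore gives $\operatorname{Cov}(\hat\eta_C,\eta_0\mid C)\le0$, and that labeling has probability at least $4^{-d}$. When it occurs,
$$\int_C(y+w\hat\eta_C-\eta_0)^2\,d\mu'\ge\mu'(C)\operatorname{Var}(\eta_0\mid C).$$
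By Pinsker's inequality, the expected excess loss at time $i$ is at least
$$\tfrac12\,4^{-d}\ \mathbb E\sum_{C\text{ leaf}}\mu'(C)\,p(C)q(C).$$
The leaf $C$ is split at time $i$ with probability $\mu'(C)$. Summing over $i\le n$ proves the lemma. ∎

### Proof of Lemma 3

Consider the expected sum of $\mu^\alpha$ over the crossing children of a crossing cell, divided by the value for that cell. This ratio is $2/(1+\alpha)$ for a horizontal cut. For a vertical cut it is
$$p\,\mathbb E(Up+q)^\alpha+q\,\mathbb E(p+Uq)^\alpha,$$
which tends to $1/(1+\alpha)$ as $pq\to0$. The average over directions thus tends to $\frac{2d-1}{d(1+\alpha)}<1$.

Choose $\theta$ so that this average is at most some $\lambda<1$ whenever $pq<\theta$. It is always at most 2. Let $X_t$ and $Y_t$ be the contributions of depth $t$ to the left and right expectations in the lemma. Then $X_0\le1$ and $X_{t+1}\le\lambda X_t+2Y_t$. Iterate and sum over $t$. ∎

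### Proof of Lemma 4

Put $s=\alpha/2$. A vertical cut leaves one child of weight zero. In the other child, either $a$ or $b$ is multiplied by a uniform variable. The expected ratio is $1/(1+s)$.

For a horizontal cut, let $U_1=U$ and $U_2=1-U$ be the mass fractions of the children, and $p_1,p_2$ their proportions. Since $U_1p_1+U_2p_2=p$, concavity gives $\sum_iU_ip_iq_i\le pq$. By Hölder's inequality,
$$\sum_iW(C_i)=\mu(C)^\alpha\sum_iU_i^s\,(U_ip_iq_i)^s\le W(C)\Big(\sum_iU_i^{s/(1-s)}\Big)^{1-s}.$$
The last sum is nonconstant and has mean $2-\alpha$, so Jensen's inequality gives the strict bound. Under independence, $p_1=p_2=p$ and the ratio is $U^\alpha+(1-U)^\alpha$. ∎

### Proof of Theorem 2

Take $\mu$ uniform, $x=1/2$ and $\alpha=\alpha_d$. By Lemma 4 and (1), every depth has the same positive expected weight. Since $W\le\mu^\alpha$, we get $S(\alpha_d)=\infty$.

Lemma 4 also shows that $2/(1+\alpha)<(2-\alpha)^{1-\alpha/2}$, so $\bar\alpha_d>\alpha_d>1-1/d$. Take $\alpha$ slightly smaller than $\bar\alpha_d$. By (2) and the strict inequality in Lemma 4, the expected weight decreases geometrically with depth, uniformly in $\mu$ and $x$. When $pq\ge\theta$ we have $\mu(C)^\alpha\le\theta^{-\alpha/2}W(C)$. Lemma 3 now gives $S(\alpha)<\infty$, and Lemma 1 gives the bounds on $R_n^*$ and $Q_n^*$.

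With $y=1-\alpha$, both (1) and (2) force $y=O(1/d)$. Both then read $(d-1)(y/2+O(y^2))=1/3+O(y)$, which gives the expansion. ∎

### Proof of Theorem 1

By Theorem 2, $1-1/d<\alpha_d^*<1$. Lemma 1 therefore bounds both limits superior by $\alpha_d^*$.

Conversely, suppose that $Q_n^*$ or $R_n^*$ is $O(n^\beta)$ with $\beta>0$. By Lemma 2 and $V_n\le Q_n$, we have $V_n=O(n^\beta)$ uniformly in $\mu$ and $x$.

The expected sum of squared masses at depth $t$ is $(2/3)^t$. Thus only $O(1)$ cells of mass at least $\tau$ lie deeper than $t_0=6\ln(1/\tau)$, in expectation. By (3), each remaining cell of mass at least $\tau$ is split by time $\lceil2(t_0+1)/\tau\rceil$ with probability at least $1/2$.

For fixed $\theta$, the expected number of cells with $\mu(C)\ge\tau$ and $pq\ge\theta$ is therefore $O\big((\tau^{-1}\ln(e/\tau))^\beta\big)$. Sum over dyadic $\tau$ and apply Lemma 3. This gives $S(\alpha)<\infty$ for every $\alpha>\max(\beta,1-1/d)$. Hence $\beta\ge\alpha_d^*$. ∎

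### Proof of Lemma 5

Put $\alpha=\alpha_d$ and $s=\alpha/2$. By self-similarity, assume that the block containing $C$ is the whole space, and write $C=\{-A_0<u_0<B_0\}\cap H$.

We will choose $K$ and $\delta$ depending only on $d$. All asymptotics are as $h\to\infty$, uniformly in $C$. A quantity is *negligible* if it is $O(e^{-ch})$ for some $c>0$. The method is a change of measure to a weighted branch, as in the spine technique for branching random walks [11].

**Step 1: A flat picture.** Let $g_k=w_k'/w_k$. Since $-\phi'/\phi$ equals $-\delta$ on the negative axis and $1$ on the positive axis,
$$-\delta\le g_k\le1,\qquad \sum_kw_kg_k=0,\qquad g_k(\sigma)=1\ \text{ for }k\ge\sigma,\qquad \sum_{k\ge\sigma}w_k(\sigma)\ge\frac\delta6 . \tag{4}$$
Also $w_k'(\sigma)=\phi(k-\sigma)-\phi(k+1-\sigma)$, so $|w_k''|\le2e\,w_k$ almost everywhere. The functions $g_k$ are thus uniformly Lipschitz.

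Fix $\sigma=\varepsilon\ln(1/A_0)$. A *grain* is a set with given $(m_1,k_1,m_2)$. Represent it by an interval of length $w_{k_1}(\sigma)/M$, and arrange these intervals lexicographically in $[0,M]$. Cluster $m$ then occupies $[m-1,m]$.

Give each point an auxiliary position $r$, uniform in the interval of its grain. The pair $(u_0,r)$ has density $f/(2M)$, where, for $k=k_1(r)$,
$$f(u,r)=\frac{w_k(\sigma+\varepsilon\psi(u))}{w_k(\sigma)},\qquad \psi(u)=\ln\frac{A_0}{|u|}.$$
Writing $g(r)=g_k(\sigma)$, we have
$$|\ln f|\le\varepsilon|\psi|,\qquad \ln f=\varepsilon\psi g+O(\varepsilon^2\psi^2). \tag{5}$$

Equip $[0,M]$ with two orders: the usual one, and the *twisted* one that reverses each unit interval. For points in different grains, these agree with the orders of $Z[2]$ and $Z[3]$.

Enlarge the two intervals defining $H$ to whole grains, and let $I_0\subset[0,M]$ represent their intersection. It differs from $H$ in at most four grains, and $e^{Kh}\le|I_0|\le M$.

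Any intersection $I$ of intervals in the two orders consists of whole clusters and at most two partial clusters. By (4), the average $\bar g(I)$ of $g$ over $I$ satisfies
$$|\bar g(I)|\le\min(1,2/|I|). \tag{6}$$

**Step 2: A model branch.** Consider rectangles $\Gamma=(-A,B)\times I$, starting from $\Gamma_0=(-A_0,B_0)\times I_0$. Put $W_0(\Gamma)=(AB)^s|I|^\alpha$. Choose a uniform direction and a Lebesgue-uniform pivot, and weight each crossing child $\Gamma'$ by $W_0(\Gamma')/W_0(\Gamma)$. By (1), this defines a probability law $\widehat{\mathbb P}$ on branches.

In the model, write $p=A/(A+B)$ and $q=1-p$. The steps are as follows.

- With probability $\frac{2}{d(2+\alpha)}$, the step is vertical. It selects $A$ or $B$ with probabilities $p,q$ and multiplies it by a variable $U$ of density $(1+s)u^s$. The pivot's position $r$ is independent and uniform in $I$.
- Otherwise, the step is horizontal, in a uniform direction among $2,\dots,d$. A fair coin selects the lower or upper part of $I$, and the retained fraction has density $(1+\alpha)u^\alpha$. The pivot's coordinate $u$ is independent and uniform in $(-A,B)$.

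Let $I_j$ be the horizontal set after $j$ horizontal steps. The decrements of $\ln|I_j|$ are independent exponentials of rate $1+\alpha$. Stop after
$$T=\lceil(1+\alpha)(\ln|I_0|+2h)\rceil$$
horizontal steps. Note that $Kh\le T=O(h)$.

Put $D=\ln(A/B)$, and let $D_j$ be its value at the $j$-th horizontal step. The sequences $(D_j)$ and $(I_j)$ are independent. Using $qe^D=p\le1$ and the symmetric identity, a vertical step $D\to D'$ satisfies
$$\widehat{\mathbb E}[\cosh D'\mid D]\le\frac{1+s}{2+s}\cosh D+\frac{1+s}{s}.$$
Its transition density is bounded below on every compact square, so the chain is irreducible and aperiodic, and compact sets are small.

Under these drift and minorization conditions, the geometric ergodic theorem [13, Chs. 15–16] gives an invariant law $\pi$ and a constant $\lambda_0<1$ with the following property. After $v$ vertical steps from $D$, the expectation of any $\varphi$ with $|\varphi|\le\cosh$ is $\pi(\varphi)+O(\lambda_0^v\cosh D)$.

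The number of vertical steps before the $j$-th horizontal step is a sum of $j$ independent geometric variables. So the error for $D_j$ is $O(\lambda^je^h)$, with $\lambda<1$ depending only on $d$. Choose $K$ with $\lambda^K\le e^{-2}$. Then
$$\widehat{\mathbb E}\,\varphi(D_j)=\pi(\varphi)+O(e^{-h})\qquad(j\ge Kh,\ |\varphi|\le\cosh). \tag{7}$$
For every $j$ we also have $\widehat{\mathbb E}\cosh D_j=O(e^h)$, and hence $\widehat{\mathbb E}|D_j|=O(h)$.

**Step 3: Good branches.** For a sufficiently large constant $N_0$, call a branch *good* if:

1. it has at most $N_0h$ steps, and $|\psi|\le N_0h$ at all pivots and all endpoints $-A,B$;
2. $e^{-3h}\le|I_T|\le|I_{T-h}|\le\delta/6$;
3. the final value of $|D|$ is at most $h/2$;
4. no pivot lies in the grain of an earlier pivot or in one of the four initial exceptional grains;
5. $I_T$ lies in one block of level 1.

Each condition fails with negligible probability. Conditions 1 and 2 follow from Chernoff bounds for geometric and exponential variables. Condition 3 follows from (7) and Markov's inequality.

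For condition 4, a pivot's position has density at most $2/|I|$, and grains have length at most $1/M$. The probability that condition 4 fails while 1 and 2 hold is thus $O(h^2e^{3h}/M)$.

For condition 5, divide each cluster into $O(h)$ parts: two tails of length less than $e^{-3h}$, and the individual blocks between them. This is possible because $\phi$ has exponential tails. Every part is an interval in both orders. If $|I_{T-h}|\le1$, then $I_{T-h}$ meets $O(h)$ parts.

A boundary between parts, at relative rank $y$ in the order being cut, survives a horizontal step with probability
$$1-\tfrac12\big(y^{1+\alpha}+(1-y)^{1+\alpha}\big)\le\tfrac34 .$$
So the number of parts met, minus one, contracts in expectation by $3/4$ at each step. Except with negligible probability, $I_T$ lies in one part. By condition 2, that part is not a tail.

**Step 4: Back to the real tree.** Apply the directions, sides and coordinates $(u_0,r)$ of the pivots of a real branch to $\Gamma_0$. Let $\mathcal D(C)$ consist of the endpoints of those real branches that give good model branches. Each ends at its $T$-th horizontal cut, so these cells are disjoint.

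Along such a branch, the real cell and the model rectangle agree outside $O(h)$ grains, namely the initial exceptional grains and those containing pivots. By (5), for each $r$ the averages of $f(\cdot,r)$ over $(-A,0)$ and $(0,B)$ are $1+O(\varepsilon h)$. It follows that the real masses $a,b$ equal the integrals of $f/(2M)$ over the two halves $\Gamma^-,\Gamma^+$ of the rectangle, up to a relative error
$$O(he^{3h}/M)=O(e^{-h}).$$
This holds whatever the later digits of the pivots are.

The endpoint is ready. Indeed, by condition 4 each grain is cut by at most one new pivot, so every grain met by the real cell also meets $I_T$. The real cell therefore lies in one block of level 1. Its horizontal set contains at least $Me^{-3h}-O(h)\ge e^{Kh}$ whole grains, and these are the clusters of that block. In the coordinates of the block,
$$\ln\frac{F_k(A)}{F_k(B)}=D+O(\varepsilon h),$$
which has absolute value at most $h$. Conditions 1 and 2 give the required depth and mass bounds, with $N=O(h)$.

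We now compare the two laws. Write $\langle\cdot\rangle_\Gamma$ for a Lebesgue average. Outside the exceptional grains, a real pivot has density $(1+O(e^{-h}))f/\langle f\rangle_\Gamma$ relative to the uniform law on $\Gamma$. The real weight is, up to the same relative error, a fixed multiple of $W_0(\Gamma)e^{\chi(\Gamma)}$, where
$$\chi(\Gamma)=s\ln\langle f\rangle_{\Gamma^-}+s\ln\langle f\rangle_{\Gamma^+}.$$
Multiplying along a branch and summing over branches gives
$$\frac{\mathbb E\sum_{C'\in\mathcal D(C)}W(C')}{W(C)}\ge\big(1-O(he^{-h})\big)\,\widehat{\mathbb E}\big[\mathbf 1_{\rm good}\,e^\Lambda\big]. \tag{8}$$
Here, with $X_t$ denoting the pivot of $\Gamma_t$,
$$\Lambda=\sum_t\Big(\ln f(X_t)-\ln\langle f\rangle_{\Gamma_t}+\chi(\Gamma_{t+1})-\chi(\Gamma_t)\Big).$$

Define $\Lambda_1$ by replacing each $\ln f$ by $\psi g$ and each $\ln\langle f\rangle$ by $\langle\psi g\rangle$. On either half of a good rectangle, $\psi$ is $O(h)$ plus a standard exponential variable. Thus (5) gives $\Lambda=\varepsilon\Lambda_1+O(\varepsilon^2h^3)$ on good branches.

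The second moment of $\Lambda_1$ is polynomial in $h$. By Cauchy–Schwarz, bad branches contribute negligibly to its mean. Since $e^\Lambda\ge1+\Lambda$ and $\varepsilon=h^{-4}$, the right side of (8) is at least
$$1+\varepsilon\big(\widehat{\mathbb E}\Lambda_1-o(1)\big). \tag{9}$$

**Step 5: The first-order gain.** The averages of $\psi$ over the two sides are
$$\psi_-=1+\ln(A_0/A),\qquad \psi_+=1+\ln(A_0/B),$$
so $\psi_+-\psi_-=D$. One step contributes to $\Lambda_1$ the amount
$$(\psi g)(X)-(p\psi_-+q\psi_+)\,\bar g+\Delta\big[s(\psi_-+\psi_+)\,\bar g\big],$$
where $\Delta$ denotes the change during the step.

For a vertical step on the left, $\psi(X)=\psi_--1-\ln U$. The first and last terms together have mean
$$\bar g\,\big(\psi_--1+(1+s)\,\widehat{\mathbb E}[-\ln U]\big)=\bar g\,\psi_- .$$
The right side is symmetric. Averaging with weights $p,q$ shows that vertical steps contribute zero in mean.

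For a horizontal step, the relative rank of the pivot in $I$ has density
$$\rho(y)=\tfrac{1+\alpha}{2}\big(y^\alpha+(1-y)^\alpha\big).$$
The rank in $I$ of a uniform point of the retained child has density
$$\frac{1+\alpha}{2\alpha}\big(2-y^\alpha-(1-y)^\alpha\big)=1+\frac{1-\rho(y)}{\alpha}.$$
Hence, given the current rectangle, $\widehat{\mathbb E}g(X)-\bar g=-\alpha\,\widehat{\mathbb E}\Delta\bar g$. The conditional mean contribution of the step is
$$\big[s(\psi_-+\psi_+)-\alpha(p\psi_-+q\psi_+)\big]\,\widehat{\mathbb E}\Delta\bar g=s\,(p-q)D\ \widehat{\mathbb E}\Delta\bar g .$$

Since $p-q=\tanh(D/2)$, the independence of $(D_j)$ and $(I_j)$ yields
$$\widehat{\mathbb E}\Lambda_1=s\sum_{j=1}^Tc_j\,\widehat{\mathbb E}\big[\bar g(I_j)-\bar g(I_{j-1})\big],\qquad c_j=\widehat{\mathbb E}\big[D_j\tanh(D_j/2)\big].$$

For $j\le Kh$, the length $|I_j|$ is exponentially large in $h$ except with negligible probability. By (6), $\widehat{\mathbb E}|\bar g(I_j)|$ is then negligible, while $c_j=O(h)$.

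For $j\ge Kh$, (7) gives $c_j=c_\infty+O(e^{-h})$, where $c_\infty=\int D\tanh(D/2)\,d\pi$. This constant is positive because $\pi$ has a density. The sum therefore telescopes:
$$\widehat{\mathbb E}\Lambda_1=s\,c_\infty\,\widehat{\mathbb E}\,\bar g(I_T)+o(1). \tag{10}$$

**Step 6: The branch favors the ends of clusters.** This is the only step that needs $d\ge3$. Continue the chain $(I_j)$ indefinitely. By the memoryless property, its first set of length at most 4 has length at least 3 with probability $1-(3/4)^{1+\alpha}$. Such a set contains a whole cluster $[m-1,m]$.

With probability bounded below in terms of $d$ alone, the next two steps are as follows.

- The first cuts in the usual order at a point of $(m-1,m-\frac12)$ and keeps the upper part.
- The second cuts in the twisted order at some $r\in(m-\frac12,m)$ and keeps the lower part.

The resulting set is exactly $[r,m]$.

From then on, each step keeps the endpoint $m$ with probability $1/2$, independently of the retained length. The number of steps needed to reach length at most $\delta/6$ is dominated by one plus a Poisson variable of mean $(1+\alpha)\ln(6/\delta)$. All these steps keep $m$ with probability at least $\frac12(\delta/6)^{(1+\alpha)/2}$.

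On this event the chain enters $[m-\delta/6,m]$, where $g=1$ by (4). By condition 2, it does so before step $T$, except with negligible probability. Since $g\ge-\delta$ everywhere,
$$\widehat{\mathbb E}\,\bar g(I_T)\ge c(d)\,\delta^{(1+\alpha)/2}-\delta-o(1)$$
for some $c(d)>0$.

As $\alpha<1$, we can choose $\delta$ so that the right side is at least $\delta-o(1)$. By (9) and (10), the lemma holds for large $h$ with $\gamma=\varepsilon s c_\infty\delta/2$. ∎

### Proof of Theorem 3

Take the measure of Section 5 with the parameters of Lemma 5, and fix $\tau<1$. Starting from the root, repeatedly replace each cell $C$ of mass greater than $\tau$ by $\mathcal D(C)$. Masses at least halve, so the procedure ends after $O(\ln(e/\tau))$ rounds.

Let $\ell(C)$ be the number of replacements leading to $C$. By Lemma 5, the expectation of
$$\sum_C(1+\gamma)^{-\ell(C)}\,W(C)$$
over the current cells never decreases. Its initial value is $2^{-\alpha_d}$.

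Every final cell has mass in $(e^{-N}\tau,\tau]$. It therefore satisfies $W(C)\le\tau^{\alpha_d}$ and $\ell(C)\ge N^{-1}\ln(1/\tau)$. The expected number of final cells is thus at least
$$2^{-\alpha_d}\,\tau^{-\alpha_d-2\kappa},\qquad \kappa=\frac{\ln(1+\gamma)}{2N}.$$

These cells have depth $O(\ln(e/\tau))$. They are ready, so (5) gives $|\ln(a/b)|\le h+1$, and $pq$ is bounded below by a positive constant.

Take $\tau=(\ln n)^2/n$. For large $n$, (3) shows that each final cell is split by time $n$ with probability at least $1/2$. Hence
$$V_n(\mu,\tfrac12)\ge n^{\alpha_d+2\kappa-o(1)}.$$
Finally, replace $\mu$ by the measure $\mu'$ of Lemma 2. This leaves $V_n(\cdot,\frac12)$ unchanged. The inequality $Q_n\ge V_n$ and Lemma 2 give the two claims. ∎
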